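# Dimension-Free Unbiased Gradients for Chaotic Unrolled Computation Graphs with Crofton Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Long unrolled computations are often chaotic, and are therefore optimized through a Gaussian-smoothed objective. Backpropagation estimates its gradient with a variance that can grow like $e^{2\lambda T}$ in the horizon $T$. Evolution strategies, including Persistent Evolution Strategies (PES), instead pay a factor of the parameter count $P$. We show that both costs can be avoided when the parameters act on each step through few outputs. We introduce Crofton Evolution Strategies (CES), an exactly unbiased estimator of the gradient that PES targets. For $k$ outputs that are polynomials of degree $d$ in the parameters, its norm never exceeds $3k^{3/2}dT/\sigma$, where $\sigma$ is the perturbation scale. This holds for every $P$, arbitrary dynamics and bounded discontinuous losses. For analytic graphs, a variant has variance polynomial in $T$ and independent of $P$. For graphs with $r$ derivatives and fixed $k$, we determine the optimal query complexity: it is $\min\{P,e^{2\lambda T/r}\}$, up to factors polynomial in $T$.

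## 1. Introduction

When a dynamical system is unrolled for many steps, its loss can become extremely sensitive to its parameters (Parmas et al., 2018; Metz et al., 2021). The usual remedy is to average the loss over Gaussian parameter perturbations. The averaged objective has a gradient of moderate size, but estimating that gradient is expensive.

One can backpropagate through perturbed unrolls, but the individual samples still explode. One can instead use evolution strategies (ES), which correlate the loss with the perturbation. This is insensitive to chaos, but an unroll then yields one number about a $P$-dimensional vector.

Vicol, Metz and Sohl-Dickstein (2021) introduced PES, which perturbs each partial unroll independently and stores the perturbations in an accumulator. They also proposed PES+Analytic, which backpropagates through the latest unroll to reduce variance. Older perturbations remain in the accumulator, so the factor $P$ survives. This leaves a basic question: *can analytic derivatives remove the dependence on $P$ without bringing back the explosion, and without changing the objective?*

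We answer it for graphs in which the parameters act through a few outputs per step. Examples are a policy that emits actions, a network that emits hyperparameters, and any system with a low-dimensional state. We assume neither hyperbolicity nor that the perturbations excite every output direction. The answer is decided by the smoothness of a single step.

**Contributions**

- We give an integration-by-parts formula for polynomial maps of Gaussians, with a weight that is bounded independently of the dimension and of the coefficients (Statement 4.1).
- We use it to replace the PES accumulator by a vector whose norm does not depend on $P$, keeping exact unbiasedness (Statement 4.2).
- We combine it with backpropagation. With $r$ derivatives, the exponent of the gradient explosion is divided by $r$. For analytic graphs the growth becomes polynomial (Statement 4.3). With low-dimensional observations, this extends to the standard ES objective (Statement 4.4).
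- We prove that no algorithm attains a better exponent, even with access to derivatives of every order (Statement 5.1).

## 2. Background

**Problem Setup.** We write an unrolled graph as
$$a_t=\psi_t(s_{t-1};\theta_t)\in\mathbb R^k,\qquad s_t=f_t(s_{t-1},a_t),\qquad L=\sum_{t=1}^T L_t(s_t),$$
where $\theta_t\in\mathbb R^P$. Any graph with an $S$-dimensional state has this form with $k=S$, but $k$ may be much smaller. All maps are Borel, and we normalize $\sum_t\sup|L_t|\le1$. External inputs are absorbed into the index $t$.

**Smoothing.** Let $z,z_1,\dots,z_T$ be independent $\mathcal N(0,I_P)$ vectors. The objective $F_{\rm PES}(\theta)$ is the mean of $L$ when $\theta_t=\theta+\sigma z_t$. The objective $F_{\rm ES}(\theta)$ is its mean when $\theta_t=\theta+\sigma z$ for all $t$. Their gradients are
$$\nabla F_{\rm PES}=\frac1\sigma\sum_{t=1}^T\mathbb E[z_tL],\qquad \nabla F_{\rm ES}=\frac1\sigma\,\mathbb E[zL].\tag{1}$$
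We fix $\theta$ and regard $\psi_t$ and $L$ as functions of the standardized perturbations. Their derivatives are taken in these variables unless stated otherwise.

**Instability.** In a differentiable graph, backpropagation computes the adjoints $\mu_t=\partial L/\partial a_t$. If each step expands state perturbations by up to $e^\lambda$, the natural bound $\Lambda$ on $\|\mu_t\|$ has order $e^{\lambda T}$.

**Smoothness.** Matrices and tensors carry the Euclidean (Hilbert–Schmidt) norm. We use the Gaussian Sobolev seminorms
$$\|\phi\|_j=\big(\mathbb E\|\nabla^j\phi(z)\|^2\big)^{1/2}.$$
For $K\ge1$, we call $\phi$ *$K$-analytic* if it is smooth and $\|\phi\|_j\le K^jj!$ for all $j\ge1$.

## 3. Related Work

| Method | Objective | Assumption | $\sigma^2\,\mathbb E\Vert\hat g\Vert^2$ |
|---|---|---|---|
| Backpropagation | either | differentiable | $T^2\Lambda^2$ |
| PES | $F_{\rm PES}$ | none | $TP$ |
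| ES, ES-Single, NRES | $F_{\rm ES}$ | none | $P$ |
| CES | $F_{\rm PES}$ | $\psi_t$ of degree $d$ | $k^3d^2T^2$ |
| CES+Analytic | $F_{\rm PES}$ | $r$ derivatives | $k^3r^2T^2\Lambda^{2/r}$ |
| CES+Analytic | $F_{\rm PES}$ | analytic | $k^3T^2\log^4\Lambda$ |
| CES+Analytic | $F_{\rm ES}$ | analytic, $q$ observed coordinates | $k^3\log^{3q+4}\Lambda$ |

*Table 1: Worst-case second moments for large $\Lambda$, omitting constants that depend on smoothness norms and on $q$. Each method uses one or two unrolls.*

**Online Evolution Strategies.** ES-Single (Vicol et al., 2023) and NRES (Li et al., 2023) reduce the variance of PES by sharing one perturbation across the unroll. Their variance remains linear in $P$.

**Gradients in Chaotic Systems.** Total propagation (Parmas et al., 2018) mixes pathwise and likelihood-ratio estimates. Fang and Giles (2020) and Ni (2025a,b) damp the tangent dynamics and correct by a change of measure, which uses noise in the state. The methods of Ni (2020) and Chandramoorthy and Wang (2021) need no noise, but their guarantees assume hyperbolicity.

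**Moving Noise to the Outputs.** Exploring in action space can be cheaper than exploring in parameter space (Vemula et al., 2019). Fresh noise on a linear output layer converts exactly into output noise (Kingma et al., 2015), and in that case the usual policy gradient already avoids the factor $P$. This conversion does not cover general nonlinear parameterizations, or a perturbation shared between steps. Nakashima and Kobayashi (2026) Rao–Blackwellize ES over the realization of an uncertain input.

Nonlinear maps can be treated with Malliavin weights (Fournié et al., 1999) or generalized likelihood ratios (Peng et al., 2018), under nondegeneracy and integrability conditions. We know of no earlier weight bounded only in terms of the degree and the number of outputs.

**Tools.** Gaussian rotation goes back to Maurey and Pisier (Pisier, 1986). Kane (2011) counted zeros along such rotations to bound the surface area of polynomial threshold functions, and we borrow that idea. For one linear output, our estimator reduces to the measure-valued derivative of a Gaussian mean (Pflug, 1996). Local polynomial approximation produces an exponent $\lambda/r$ in Yomdin's (1987) work on volume growth, which motivated Section 4.1.

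## 4. Crofton Evolution Strategies

**Derivation.** Consider one step, and write the remaining loss as $G(z)=V(\psi(z))$. All the chaos is contained in $V$. However large $\nabla G$ is, it lies in the row space of the $k\times P$ matrix $A(z)=\nabla\psi(z)$. If $\Pi(z)$ is the orthogonal projection onto that space, the target is $\mathbb E[\Pi\nabla G]$.

Ordinary integration by parts removes the derivative from $G$ at the price of the weight $\Pi z-\operatorname{div}\Pi$. This weight is not uniformly controlled. For $\psi(x,y)=x^2/2+\delta y$, its second moment has order $1/\delta$.

We integrate by parts along a random closed curve instead. Draw independent standard Gaussians $z,z'$ and set
$$z(\tau)=z\cos\tau+z'\sin\tau,\qquad h(\tau)=\frac{\Pi(z(\tau))\,\dot z(\tau)}{\|\Pi(z(\tau))\,\dot z(\tau)\|}.\tag{2}$$
At each angle, $z(\tau)$ and $\dot z(\tau)$ are again independent standard Gaussians. Let $\kappa$ be the generic rank of $A$, and let $c_\kappa=\kappa/\mathbb E\|\mathcal N(0,I_\kappa)\|$. We will show that
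$$\mathbb E[\Pi\nabla G]=\frac{c_\kappa}{2\pi}\,\mathbb E\oint h\,dG=-\frac{c_\kappa}{2\pi}\,\mathbb E\oint G\,dh.\tag{3}$$
If $A$ is polynomial, $h$ crosses a generic hyperplane through the origin a bounded number of times. Crofton's formula then bounds its length, in any dimension. The curve may turn arbitrarily fast, but sampling it by arc length gives a bounded weight.

> **Algorithm 1: Crofton$(A)$**, for a matrix field $A$ with polynomial entries of degree at most $d$.
> 1. Draw $z,z'$. Recover $\tau\mapsto A(z(\tau))$ from $2d+1$ evaluations.
> 2. Let $\kappa$ be its maximal rank. If $\kappa=0$, return $(z,0)$.
> 3. Form $h$ as in (2). Let $\ell$ be its total variation, including jumps. If $\ell=0$, return $(z,0)$.
> 4. Write $dh=u(\tau)\,|dh|$ with $\|u\|=1$, and draw $\tau^*$ from $|dh|/\ell$.
> 5. Return $z^*=z(\tau^*)$ and $W=-c_\kappa\,\ell\,u(\tau^*)/(2\pi)$.

**Statement 4.1 (Bounded integration by parts).** *Let $A:\mathbb R^P\to\mathbb R^{k\times P}$ have polynomial entries of degree at most $d$, and let $\Pi$ project onto its row space. The output of Algorithm 1 satisfies*
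$$\|W\|\le\sqrt{\pi k/2}\,(2kd+1)\quad\text{almost surely.}$$
*For every bounded $C^1$ function $G$ with $\mathbb E\|\nabla G(z)\|<\infty$,*
$$\mathbb E[W\,G(z^*)]=\mathbb E[\Pi(z)\nabla G(z)].$$

The curve $h$ lies in the span of the $k(2d+1)$ rows collected in step 1. After these are orthonormalized, at a cost linear in $P$, the sampling is a univariate problem whose size does not involve $P$. We treat that problem as solved in exact real arithmetic.

**Algorithm.** A CES particle persists like a PES particle, but its accumulator is written only once.

> **Algorithm 2: CES.**
> 1. Draw $t^*$ uniformly from $\{1,\dots,T\}$. Set $\xi=0$ and $\hat g=0$.
> 2. For $t=1,\dots,T$:
>    - If $t\ne t^*$, draw $z_t\sim\mathcal N(0,I)$.
>    - If $t=t^*$, set $(z_t,W)=\text{Crofton}(\nabla\psi_t(s_{t-1};\cdot))$ and $\xi=TW/\sigma$.
>    - Advance the state with $\theta+\sigma z_t$, and add $\xi L_t(s_t)$ to $\hat g$.

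**Statement 4.2 (CES is unbiased and dimension-free).** *Suppose each $\psi_t(s;\cdot)$ is a polynomial of degree at most $d$, with $d\ge1$. Then*
$$\mathbb E\hat g=\nabla F_{\rm PES}(\theta),\qquad\|\hat g\|\le 3k^{3/2}dT/\sigma\quad\text{almost surely.}$$

The coefficients of $\psi_t$ may depend arbitrarily on the state. The maps $f_t$ and $L_t$ may be discontinuous black boxes.

### 4.1 Incorporating the Analytic Gradient

For a non-polynomial step, we apply Algorithm 1 to a local polynomial model of the Jacobian $J=\nabla\psi$, and backpropagate what the model misses.

Fix an order $r\ge2$ and a small angle $\eta$. Split the perturbation as $z=w\cos\eta+\zeta\sin\eta$, with $w,\zeta$ independent standard Gaussians, and define
$$A_w(\zeta)=\sum_{j=0}^{r-2}\frac{\eta^j}{j!}\,\partial_\tau^j\,J(w\cos\tau+\zeta\sin\tau)\Big|_{\tau=0}.\tag{4}$$
By the chain rule, $A_w$ is a polynomial of degree at most $r-2$ in $\zeta$. It depends only on derivatives of $\psi$ at $w$, and Taylor-mode differentiation evaluates it.

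Let $\Pi_w(\zeta)$ project onto its row space, and let $(\zeta^*,W)=\text{Crofton}(A_w)$. Our estimate of $\mathbb E[zG(z)]$ is
$$Y=\frac{W\,G(w\cos\eta+\zeta^*\sin\eta)}{\sin\eta}+\big(I-\Pi_w(\zeta)\big)\nabla G(z).\tag{5}$$
CES+Analytic applies (5) at a uniformly chosen step, uses ordinary perturbations elsewhere, and returns $\hat g=TY/\sigma$. It takes two unrolls and one backward pass.

**Statement 4.3 (Smoothness divides the exponent).** *Let $\Lambda,K_r\ge1$. Assume the following for every $t$.*

- *For all values of the other perturbations, $L$ is a $C^1$ function of $a_t$ with $\|\mu_t\|\le\Lambda$.*
- *For every state $s$, the map $\psi=\psi_t(s;\cdot)$ is $C^r$, with $\|\psi\|_1<\infty$ and $\|\psi\|_j\le K_r$ for $2\le j\le r$.*

*Then, with $\eta=e^{-1}(\Lambda K_r)^{-1/r}$, CES+Analytic is unbiased for $\nabla F_{\rm PES}$ and*
$$\mathbb E\|\hat g\|^2\le49\,k^3r^2\,(\Lambda K_r)^{2/r}\,T^2/\sigma^2.$$
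*If these maps $\psi$ are $K$-analytic, the choice $r=\lceil\ln\Lambda\rceil+2$ gives*
$$\mathbb E\|\hat g\|^2\le400\,K^2k^3r^4\,T^2/\sigma^2.$$

### 4.2 A Perturbation Shared by All Steps

For $F_{\rm ES}$, the state depends on the same perturbation that we wish to integrate by parts. We handle this by projecting onto the directions that affect the policy as a whole.

Let the graph be $C^1$, with $a_t=\psi(o_t;\theta+\sigma z)$, where $o_t\in[-1,1]^q$ is an observation of $s_{t-1}$. We assume joint analyticity in the following form. For some $\rho>1$ and $K\ge1$,
$$\nabla_z\psi(o;\cdot)=\sum_{\alpha\in\mathbb N^q}\varphi_\alpha(o)J_\alpha(z),\qquad|\varphi_\alpha|\le1,\qquad\|J_\alpha\|_j\le\rho^{-|\alpha|}K^{j+1}(j+1)!\tag{6}$$
for all $j\ge0$, with smooth coefficients $J_\alpha$ available to the algorithm. The $\varphi_\alpha$ may be monomials or Chebyshev polynomials.

An example is the width-$N$ network $N^{-1/2}\sum_iv_i\sin(\omega_i^\top o)$, with $\sigma\le1$ and bounded unperturbed weights. Its derivative tensors are block diagonal across neurons. Cauchy's estimates therefore give (6) with $\rho=2$ and $K$ independent of $N$.

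**Statement 4.4 (The standard ES objective).** *Assume (6), and let $\Lambda\ge1$ satisfy $\mathbb E\big[(\sum_t\|\mu_t\|)^2\|\nabla L\|^2\big]\le\Lambda^2$. Set*
$$\gamma=(1-1/\rho)^{-q},\quad m=\lceil\log_\rho(q\gamma\Lambda)\rceil,\quad r=\lceil\log_2(\gamma\Lambda)\rceil+2,\quad\eta=\frac1{2eKr}.$$
*Apply (5) with $G=L$, taking $J$ to be the stack of the $J_\alpha$ for $\alpha\in\{0,\dots,m-1\}^q$. Then $\hat g=Y/\sigma$ is unbiased for $\nabla F_{\rm ES}$, and*
$$\mathbb E\|\hat g\|^2\le225\,K^2k^3m^{3q}r^4/\sigma^2.$$

Only $\log\Lambda$ enters. For fixed $q$, the variance is thus polynomial in $T$ even when the moments of the backpropagated gradient are exponential.

## 5. Lower Bound

We allow an algorithm to make adaptive queries. A query names one of the maps $\psi_t,f_t,L_t$ and any point. It returns the value and all existing derivatives there.

**Statement 5.1 (The exponent is optimal).** *There are a universal $c_0>0$ and constants $c_r>0$ with the following property. Let $r\ge2$, $\lambda>0$, $\Lambda=e^{\lambda(T-1)}$, and suppose*
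$$n=\min\{P,\lfloor c_r\Lambda^{2/r}\rfloor\}\ge1.$$
*There is a family of $C^\infty$ graphs with scalar state, $k=1$ and expansion at most $e^\lambda$ per step, satisfying the hypotheses of Statement 4.3 with $K_r=1$. Every randomized algorithm that makes at most $c_0n$ queries has*
$$\mathbb E\|\hat g-\nabla F_{\rm PES}(0)\|^2\ge c_0/\sigma^2$$
*on some graph in the family. The same holds for $F_{\rm ES}$.*

A sample of PES or CES+Analytic uses $O(T)$ queries. Averaging the better of the two achieves mean squared error below $c_0/\sigma^2$ with $O\big(k^3r^2T^3\min\{P,\Lambda^{2/r}\}\big)$ queries. Hence, for fixed $k,r,\lambda$, the minimax query complexity for $F_{\rm PES}$ at this accuracy is
$$\min\{P,\ e^{2\lambda T/r}\}$$
up to a factor $O(T^3)$. Derivatives beat ES by a power of $P$ when $T$ is a fixed fraction of $\frac r{2\lambda}\ln P$. Beyond that horizon, the factor $P$ is unavoidable.

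## 6. Conclusion

We have shown that the factor $P$ in PES and the exponential variance of backpropagation can be removed together, with no bias and no change of objective. This holds when the parameters act through a few polynomial or analytic outputs. Under finite smoothness, the optimal exponent is $2\lambda/r$.

Our bounds give no gain when $k$ is comparable to $P$, or larger, as in coordinate-wise learned optimizers. Some dependence on $k$ is necessary (Appendix E). We have not optimized the powers of $k$ and $T$, and Statement 4.4 is exponential in $q$. All results concern a fixed $\theta$, and we report no experiments.

## References

- Chandramoorthy, N. and Wang, Q. (2021). Efficient computation of linear response of chaotic attractors with one-dimensional unstable manifolds. arXiv:2103.08816.
- Fang, W. and Giles, M. (2020). Importance sampling for pathwise sensitivity of stochastic chaotic systems. arXiv:2005.12160.
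- Fournié, E., Lasry, J.-M., Lebuchoux, J., Lions, P.-L. and Touzi, N. (1999). Applications of Malliavin calculus to Monte Carlo methods in finance. *Finance and Stochastics* 3.
- Kane, D. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Computational Complexity* 20.
- Kingma, D., Salimans, T. and Welling, M. (2015). Variational dropout and the local reparameterization trick. *NeurIPS*.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Li, O., Harrison, J., Sohl-Dickstein, J., Smith, V. and Metz, L. (2023). Variance-reduced gradient estimation via noise-reuse in online evolution strategies. *NeurIPS*.
- Metz, L., Freeman, C. D., Schoenholz, S. and Kachman, T. (2021). Gradients are not all you need. arXiv:2111.05803.
- Nakashima, S. and Kobayashi, T. J. (2026). Accelerating evolutionary strategy via Rao-Blackwellizing realization of uncertain input. arXiv:2608.02073.
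- Ni, A. (2020). Fast differentiation of hyperbolic chaos. arXiv:2009.00595.
- Ni, A. (2025a). Path-kernel method for differentiating unstable diffusions. arXiv:2503.00718.
- Ni, A. (2025b). Backpropagation in unstable diffusions. arXiv:2507.21497.
- Nualart, D. (2006). *The Malliavin Calculus and Related Topics*. Springer.
- Parmas, P., Rasmussen, C., Peters, J. and Doya, K. (2018). PIPPS: Flexible model-based policy search robust to the curse of chaos. *ICML*.
- Peng, Y., Fu, M., Hu, J.-Q. and Heidergott, B. (2018). A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Operations Research* 66.
- Pflug, G. (1996). *Optimization of Stochastic Models*. Kluwer.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206.
- Vemula, A., Sun, W. and Bagnell, J. A. (2019). Contrasting exploration in parameter and action space. *AISTATS*.
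- Vicol, P., Kolter, Z. and Swersky, K. (2023). Low-variance gradient estimation in unrolled computation graphs with ES-Single. arXiv:2304.11153.
- Vicol, P., Metz, L. and Sohl-Dickstein, J. (2021). Unbiased gradient estimation in unrolled computation graphs with persistent evolution strategies. *ICML*.
- Yomdin, Y. (1987). Volume growth and entropy. *Israel Journal of Mathematics* 57.

# Supplementary Material

Appendices A–D prove Statements 4.1–4.4, in order. Appendix E proves Statement 5.1.

## A. Proof of the Integration-by-Parts Formula

Let $\kappa=\max_z\operatorname{rank}A(z)$. The case $\kappa=0$ is trivial. Otherwise, choose $\kappa$ rows forming a matrix $B(z)$ for which $D(z)=\det(BB^\top)$ is a nonzero polynomial. Wherever $D>0$,
$$\Pi=B^\top\operatorname{adj}(BB^\top)B\,/\,D,$$
and the numerator has degree at most $2\kappa d$. Define
$$H(\tau)=\big(B^\top\operatorname{adj}(BB^\top)B\big)(z(\tau))\,\dot z(\tau).$$
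This is a vector of trigonometric polynomials of degree at most $2\kappa d+1$.

Almost surely $D(z)>0$ and $H(0)\ne0$. On this event, Algorithm 1 finds the correct $\kappa$, and $h=H/\|H\|$ outside a finite set of angles.

**The length of $h$.** Take cyclically ordered angles $\tau_1,\dots,\tau_N$ outside that set, and an independent $v\sim\mathcal N(0,I_P)$. For unit vectors $x,y$,
$$\|x-y\|\le\angle(x,y)=\pi\,\mathbb P_v\big(\langle v,x\rangle\langle v,y\rangle<0\big).$$
For almost every $v$, the trigonometric polynomial $\langle v,H\rangle$ is nonzero, so it has at most $2(2\kappa d+1)$ zeros on the circle. Summing over consecutive angles gives
$$\sum_i\|h(\tau_{i+1})-h(\tau_i)\|\le2\pi(2\kappa d+1).$$
Thus $h$ has a right-continuous version with total variation $\ell\le2\pi(2\kappa d+1)$.

Since $\|x\|\ge\|x\|_{\ell^1}/\sqrt\kappa$ on $\mathbb R^\kappa$, we have $\mathbb E\|\mathcal N(0,I_\kappa)\|\ge\sqrt{2\kappa/\pi}$. Hence $c_\kappa\le\sqrt{\pi\kappa/2}$, which proves the bound on $W$.

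**The identity.** Fix $\tau$ and condition on $z(\tau)$. The vector $\Pi\dot z$ is a standard Gaussian in a $\kappa$-dimensional space and is independent of $(I-\Pi)\dot z$. Rotational symmetry gives
$$\mathbb E[h\dot z^\top\mid z(\tau)]=\Pi/c_\kappa.$$
Consequently,
$$c_\kappa\,\mathbb E\Big[h(\tau)\,\tfrac d{d\tau}G(z(\tau))\Big]=\mathbb E[\Pi\nabla G].$$
The integrand on the left has expected norm at most $\mathbb E\|\nabla G\|$, so we may average over $\tau$ and apply Fubini's theorem.

On each path, $G(z(\tau))$ is periodic and $C^1$, and $h$ is periodic with bounded variation. Therefore $\oint h\,dG=-\oint G\,dh$, which proves (3). Finally, steps 4 and 5 give
$$\mathbb E[W\,G(z^*)\mid z,z']=-\frac{c_\kappa}{2\pi}\oint G\,dh.\qquad\blacksquare$$

## B. Proof that CES is Unbiased

Let $\psi:\mathbb R^P\to\mathbb R^k$ have degree at most $d$, and let $(z^*,W)=\text{Crofton}(\nabla\psi)$. For $V\in C_c^\infty(\mathbb R^k)$, the function $G=V\circ\psi$ is bounded, has integrable gradient, and satisfies $\Pi\nabla G=\nabla G$. Statement 4.1 and Gaussian integration by parts give
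$$\mathbb E[W\,V(\psi(z^*))]=\mathbb E[z\,V(\psi(z))].\tag{7}$$
Each side integrates $V$ against a finite $\mathbb R^P$-valued Borel measure on $\mathbb R^k$. The measures agree on $C_c^\infty$, so they are equal. Hence (7) holds for every bounded Borel $V$.

Now condition on $t^*=t$ and on the perturbations at all other steps. The state $s_{t-1}$ is fixed, and the later perturbations are independent of Algorithm 1. The sum $\sum_{t'\ge t}L_{t'}$ is a Borel function $V(a_t)$ with $|V|\le1$. Earlier losses are independent of $z_t$ and contribute nothing to $\mathbb E[z_tL]$.

By (7), $\mathbb E[\hat g\mid t^*=t]=(T/\sigma)\,\mathbb E[z_tL]$. Averaging over $t$ gives (1).

Since $\nabla\psi$ has degree at most $d-1$,
$$\|W\|\le\sqrt{\pi k/2}\,\big(2k(d-1)+1\big)\le3k^{3/2}d.\qquad\blacksquare$$

## C. Variance of CES+Analytic

**Lemma C.1.** *Let $l\ge1$, and let $\phi$ be a vector-valued $C^l$ function with $\|\phi\|_j<\infty$ for $0\le j\le l$. Put $\Phi(\tau)=\phi(w\cos\tau+\zeta\sin\tau)$. Then*
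$$\Big\|\Phi(\eta)-\sum_{j<l}\frac{\eta^j}{j!}\Phi^{(j)}(0)\Big\|_{L^2}\le(e\eta)^l\max_{1\le j\le l}\|\phi\|_j.$$

*Proof.* Let $E_n$ be the squared $L^2$ norm of the degree-$n$ Hermite component of $\phi$. We use two standard identities (Nualart, 2006):
$$\mathbb E\langle\Phi(\tau),\Phi(0)\rangle=\sum_nE_n\cos^n\tau,\qquad\|\phi\|_j^2=\sum_nn(n-1)\cdots(n-j+1)E_n.$$
Let $R_n$ be a sum of $n$ independent random signs, so that $\cos^n\tau=\mathbb Ee^{i\tau R_n}$. The process $\Phi$ is stationary, so its $\nu$-th Fourier coefficient has mean squared norm $\sum_nE_n\,\mathbb P(R_n=\nu)$.

Parseval's identity on each path, stationarity, and Khintchine's inequality give
$$\mathbb E\|\Phi^{(l)}(\tau)\|^2=\sum_nE_n\,\mathbb ER_n^{2l}\le(2l-1)!!\sum_nn^lE_n.$$
Expand $n^l$ in falling factorials of orders $1,\dots,l$. The coefficients are Stirling numbers of the second kind, whose sum is at most $l^l$. Also $(2l-1)!!\le l^l$. Hence
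$$\|\Phi^{(l)}(\tau)\|_{L^2}\le l^l\max_{1\le j\le l}\|\phi\|_j.$$
The integral form of Taylor's remainder, Minkowski's inequality and $l^l/l!\le e^l$ complete the proof. $\blacksquare$

**Unbiasedness.** Condition on the chosen step and on the other perturbations. Then $G=V\circ\psi$ satisfies $|G|\le1$ and $\nabla G=J^\top\mu$ with $\|\mu\|\le\Lambda$. In particular, $\nabla G$ is integrable.

For almost every $w$, apply Statement 4.1 to $A_w$ and to $\zeta\mapsto G(w\cos\eta+\zeta\sin\eta)$. The gradient of this function is $\sin\eta\,\nabla G$, so the first term of (5) has mean $\mathbb E[\Pi_w(\zeta)\nabla G(z)]$. Adding the second term gives
$$\mathbb EY=\mathbb E\nabla G(z)=\mathbb E[zG(z)].$$
Averaging over the step gives (1).

**Second moment.** Put $M=(\Lambda K_r)^{1/r}\ge1$, so that $\eta=1/(eM)$. Since $(I-\Pi_w)A_w^\top=0$,
$$\|(I-\Pi_w)\nabla G\|\le\Lambda\,\|J(z)-A_w(\zeta)\|.$$
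By Lemma C.1 with $\phi=J$ and $l=r-1$, this has $L^2$ norm at most $\Lambda K_rM^{-(r-1)}=M$.

For $\eta\le1/e$ we have $\sin\eta\ge0.977\eta$. The first term of (5) therefore has norm at most
$$\frac{\sqrt{\pi k/2}\,\big(2k(r-2)+1\big)}{\sin\eta}\le3.5\sqrt k\,(2kr-3)M.$$
Thus $\|Y\|_{L^2}\le7k^{3/2}rM$, which proves the first bound.

In the analytic case, take $K_r=(Kr)^r$. For $r\ge\ln\Lambda$ we get $M\le eKr$, and $49e^2<400$. $\blacksquare$

## D. Proof for a Shared Perturbation

Write $U=\sum_t\|\mu_t\|$. The chain rule and (6) give
$$\nabla L=\sum_\alpha J_\alpha^\top\Big(\sum_t\varphi_\alpha(o_t)\mu_t\Big),$$
and each inner sum has norm at most $U$.

It follows that $\|\nabla L\|^2\le U\|\nabla L\|\sum_\alpha\|J_\alpha\|$, which is integrable by Cauchy–Schwarz. The unbiasedness argument of Appendix C uses only that $G$ is bounded and $C^1$ with integrable gradient. It therefore gives $\mathbb EY=\mathbb E[zL]$.

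Let $\mathcal B=\{0,\dots,m-1\}^q$, and let $A_\alpha$ be the approximation (4) to $J_\alpha$. Define
$$R=\sum_{\alpha\in\mathcal B}\|J_\alpha(z)-A_\alpha(\zeta)\|+\sum_{\alpha\notin\mathcal B}\|J_\alpha(z)\|.$$
We have $\sum_\alpha\rho^{-|\alpha|}=\gamma$ and $\sum_{\alpha\notin\mathcal B}\rho^{-|\alpha|}\le q\gamma\rho^{-m}$. Lemma C.1 gives
$$\|R\|_{L^2}\le\gamma(e\eta)^{r-1}(Kr)^r+q\gamma\rho^{-m}K\le\frac{Kr}{2\Lambda}+\frac K\Lambda\le\frac{Kr}\Lambda.$$

Let $X=\|(I-\Pi_w)\nabla L\|$. The projection $I-\Pi_w$ annihilates $A_\alpha^\top$ for every $\alpha\in\mathcal B$, so $X\le UR$. Also $X\le\|\nabla L\|$. Hence
$$\mathbb EX^2\le\mathbb E\big[U\|\nabla L\|\,R\big]\le Kr.$$

The stacked matrix has $k'=km^q$ rows. By Statement 4.1, the first term of (5) has norm at most
$$\sqrt{\pi k'/2}\cdot2k'r/\sin\eta\le14Kk'^{3/2}r^2.$$
Adding $\sqrt{Kr}$ gives $\|Y\|_{L^2}\le15Kk'^{3/2}r^2$. $\blacksquare$

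## E. Proof of the Lower Bound

We divide Gaussian space into cells, give each cell a hidden sign, and write that sign into the state at a tiny amplitude. The dynamics then amplify it. Only the first $n$ parameter coordinates are used.

**The cells.** Choose a maximal set of vectors $v_1,\dots,v_N\in\{\pm n^{-1/2}\}^n$ with pairwise inner products at most $1/2$. By Hoeffding's inequality, each vector excludes at most a fraction $e^{-n/8}$ of the cube. Hence $N\ge e^{n/8}$.

Put $X_j=\langle v_j,z\rangle$ and $X^*=\max_jX_j$. Sudakov's inequality states that $N$ centered jointly Gaussian variables at pairwise $L^2$ distance at least $1$ have expected maximum at least a universal multiple of $\sqrt{\ln N}$ (Ledoux and Talagrand, 1991). Thus $\mathbb EX^*\ge a\sqrt n$ for a universal $a\in(0,1]$.

Set
$$\beta=32\sqrt n/a^2,\qquad p_j=\frac{e^{\beta X_j}}{\sum_ie^{\beta X_i}},\qquad p^*=\max_jp_j,\qquad\bar v=\sum_jp_jv_j.$$
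Since $\nabla p_j=\beta p_j(v_j-\bar v)$, Gaussian integration by parts gives
$$\sqrt n\ \ge\ \mathbb E\sum_jp_jX_j=\beta\,\mathbb E\big[1-\|\bar v\|^2\big]\ \ge\ \frac\beta2\,\mathbb E\Big[1-\sum_jp_j^2\Big]\ \ge\ \frac\beta2\,\mathbb E[1-p^*].$$
By Markov's inequality, $\mathbb P(p^*<3/4)\le a^2/4$.

Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes on $[0,0.6]$ and equals $1$ on $[3/4,1]$. At most one $\chi(p_j)$ is nonzero at any point. Using $|X^*|\le\|z\|$ and Cauchy–Schwarz,
$$\mathbb E\sum_j\chi(p_j)X_j=\mathbb E[\chi(p^*)X^*]\ge a\sqrt n/2.\tag{8}$$

**The graphs.** For $b\in\{\pm1\}^N$, let $g_b=\sum_jb_j\chi(p_j)$, so that $|g_b|\le1$.

The first derivative of $\log p_j$ has norm at most $2\beta$. For $l\ge2$, its $l$-th derivative is $-\beta^l$ times the $l$-th cumulant tensor of a random unit vector, namely $v_i$ with $i\sim p$. This cumulant is a fixed linear combination of permuted tensor products of moment tensors, and each moment tensor has norm at most $1$.

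The function $\chi\circ\exp$ has bounded derivatives on $(-\infty,0]$, and locally at most one term of $g_b$ is nonzero. The chain rule therefore gives
$$\|\nabla^lg_b(z)\|\le C_rn^{r/2}\qquad(1\le l\le r)$$
at every $z$, with $C_r$ depending only on $r$. Take $c_r=C_r^{-2/r}$, so that $C_rn^{r/2}\le\Lambda$.

Define the graph by
$$s_1=a_1=g_b(\theta_1/\sigma)/\Lambda,\qquad a_t=0,\quad s_t=e^\lambda s_{t-1}\quad(t\ge2).$$
Its only loss is a smooth $L_T$ with $|L_T|\le1$, $|L_T'|\le1$, and $L_T(s)=s/2$ on $[-1,1]$. The hypotheses of Statement 4.3 hold with $K_r=1$. Under either smoothing,
$$\nabla F(0)=\frac{\Gamma_b}{2\sigma},\qquad\Gamma_b=\mathbb E[z\,g_b(z)],\qquad\|\Gamma_b\|\le1.$$

**The information in a query.** Only $\psi_1$ depends on $b$. Near any given point, it depends on at most one sign $b_j$, and the point determines $j$. Once its random seed is fixed, an algorithm making $Q$ queries therefore has at most $2^Q$ possible outputs.

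Let $\hat\Gamma$ be the projection of $2\sigma\hat g$ onto the unit ball of $\mathbb R^n$. This projection cannot increase the distance to $\Gamma_b$.

Draw $x\sim\mathcal N(0,I_n)$ and set $b_j=\operatorname{sign}\langle x,v_j\rangle$. Then $\mathbb E[b_jx]=\sqrt{2/\pi}\,v_j$. With $a'=a/\sqrt{2\pi}$, inequality (8) yields
$$\mathbb E\langle\Gamma_b,x\rangle\ge a'\sqrt n.$$
On the other hand, $\langle\hat\Gamma,x\rangle$ is at most a maximum of $2^Q$ centered Gaussians of variance at most $1$. Hence $\mathbb E\langle\hat\Gamma,x\rangle\le\sqrt{2Q\ln2}$. Cauchy–Schwarz gives
$$\sqrt n\,\big(\mathbb E\|\hat\Gamma-\Gamma_b\|^2\big)^{1/2}\ge a'\sqrt n-\sqrt{2Q\ln2}.$$

Take $c_0=a'^2/16$. If $Q\le c_0n$, then $\mathbb E\|\hat\Gamma-\Gamma_b\|^2\ge a'^2/4$. Some fixed $b$ therefore has $\mathbb E\|\hat g-\nabla F(0)\|^2\ge c_0/\sigma^2$. $\blacksquare$

**Dependence on $k$.** Let $\psi_1$ copy $n=\min\{k,P\}$ standardized coordinates into the state, and use $g_b/2$ as the loss. The same argument shows that $\Omega(\min\{k,P\})$ queries are necessary in the setting of Statement 4.2, even for $d=1$.
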